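\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\newtheorem{prop}{Property}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rnd}{round}

\title{IMLR: A linear-memory method for solving the $\ell_1$-regularized least square problem beyond the accelerated rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a method for the $\ell_1$-regularized least square problem that stores a fixed number of vectors, does linear work per matrix-vector product, and improves on the $O(1/N^2)$ rate of accelerated gradient methods by a polynomial factor. Suppose the $m\times n$ matrix has columns of norm at most $\alpha$, and the starting point is within $\ell_1$-distance $R$ of a solution. After $N$ products the objective error is, with high probability and up to logarithmic factors, at most $\alpha^2R^2/(N^2\min\{N,\sqrt{m+n}\})$. For $N\le\sqrt{m+n}$ this is the rate $1/N^3$, which is optimal even among randomized methods with unlimited memory. Earlier methods with this exponent keep a number of long vectors that grows with $N$. Our method applies an ``identity minus low rank'' (IMLR) preconditioner whose factor is never stored, and a single growing sample of columns serves all of its iterations. A deterministic variant has the rate $1/N^{9/4}$ with linear memory in every dimension.
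\end{abstract}

%%%%%%%
\section{Introduction}\label{sec:intro}
In compressive sensing one recovers a sparse signal $x\in\R^n$ from noisy measurements $b\approx Ax$, where $A\in\R^{m\times n}$. A standard decoder is the $\ell_1$-regularized least square problem, also known as basis pursuit denoising:
\begin{equation}\label{BPDN}
\min_x\ F(x):=\frac12\|Ax-b\|^2+\lambda\|x\|_1. \qquad (BPDN)
\end{equation}
Often $A$ is a fast transform, available only through routines that multiply by $A$ and by $A^t$. The signal may be so long that only a few vectors of its size fit in memory. A solver for this setting should make few products, and it should spend $O(m+n)$ storage and $O(m+n)$ arithmetic per product.

Karimi and Vavasis \cite{IMRO} designed their proximal quasi-Newton method, IMRO, under these constraints. It captures curvature in a matrix of the form identity minus rank one, and one of its variants coincides with the conjugate gradient (CG) method when $\lambda=0$. Their best guarantee is an error of $O(1/N^2)$ after $N$ products, the same order as for FISTA \cite{FISTA}. This raises the following question. \emph{Can curvature information improve the order of convergence for \eqref{BPDN} without increasing the order of the storage or of the work per product?}

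We show that it can. Let $\alpha$ bound the column norms of $A$, let $R$ bound the $\ell_1$-distance from the starting point to a solution, and let $\eps$ be the desired error in $F$. Put
\begin{equation}\label{kappa}
\kappa=\frac{\alpha^2R^2}{\eps}.
\end{equation}
Up to logarithmic factors, accelerated gradient methods need $\kappa^{1/2}$ products. For any integer $r\in[1,\kappa]$, our method needs
\[
\tO\big(r+\sqrt{\kappa/r}\big)\ \text{ products}\qquad\text{and}\qquad O(m+n)+\tO(r^2)\ \text{ words of memory}.
\]
In particular, with $O(m+n)$ memory and $O(m+n)$ work per product it needs
\begin{equation}\label{headline}
\tO\Big(\kappa^{1/3}+\frac{\kappa^{1/2}}{(m+n)^{1/4}}\Big)
\end{equation}
products. No method can do with $o(\kappa^{1/3})$ products once $m,n\ge\kappa^{1/3}$. Hence, if also $m+n\ge\kappa^{2/3}$, the restriction to linear memory costs at most logarithmic factors. We also give a deterministic linear-memory variant that needs $\tO(\kappa^{4/9})$ products in every dimension.

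The next two sections fix the notation and discuss earlier work. IMLR and its two variants are described in Section \ref{sec:imlr}. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:cnvg}. Section \ref{sec:restart} gives a linearly convergent restarted variant, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:conclusion} lists what remains open.

%%%%%%%
\section{Notation}\label{sec:notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|v\|_M=\sqrt{v^tMv}$ for $M\succ0$. The $i$th column of a matrix $B$ is $B_i$, the identity is $\I$, and $\odot$ is the entry-wise product. Logarithms are natural unless a base is shown. A superscript $+$ marks the value of a variable after an update.

A \emph{product} is one multiplication of a vector by $A$ or by $A^t$, and this is the only access to $A$. We count memory in real words and work in exact scalar operations, including elementary functions, rounding to an integer, and drawing a uniform random number.

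The input consists of $b$, $\lambda\ge0$, a starting point $x^0$, a failure probability $\delta\in(0,1)$, and positive numbers $\alpha,R,\eps$ such that
\[
\max_i\|A_i\|\le\alpha,\qquad \|x^0-x^*\|_1\le R\ \text{ for some minimizer $x^*$ of $F$},\qquad \kappa\ge1.
\]
For $x^0=0$ and $\lambda>0$, any $R\ge\|b\|^2/(2\lambda)$ is valid. We write $F^*=F(x^*)$ and call $x$ an \emph{$\eps$-solution} if $F(x)-F^*\le\eps$. The symbol $O$ hides absolute constants, and $\tO$ also hides fixed powers of
\[
\Lambda=\log(8mn\kappa/\delta).
\]
For deterministic methods we take $\delta=1/2$ in this definition.

%%%%%%%
\section{Related Work}\label{sec:related}
FISTA \cite{FISTA} and the accelerated variant of IMRO \cite{IMRO} have error $O(\|A\|^2\|x^0-x^*\|^2/N^2)$. This order is optimal in terms of these Euclidean quantities \cite{Nem92}. The rank-one proximal calculus used in IMRO also appears in the work of Becker and Fadili \cite{BF}. With an entropy distance, Nesterov's method \cite{Nes05} gives $\tO(\alpha^2R^2/N^2)$. For general functions that are smooth in the $\ell_1$-norm, this too is optimal up to logarithms \cite{GN}, so an improvement has to use the quadratic structure.

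To compare the two kinds of bounds, suppose that $x^0=0$, that $x^*$ has $s$ nonzero entries, and that all columns have norm $\alpha$. Then $\|x^*\|_1^2\le s\|x^*\|^2$ and $\|A\|^2\ge\alpha^2n/m$. With $R=\|x^*\|_1$, our bound is below that of FISTA, up to logarithms, once $\min\{N,\sqrt{m+n}\}$ exceeds $sm/n$.

The exponent $1/3$ in \eqref{headline} has recently been reached for several neighbouring problems. Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26a} solve matrix games, including hard-margin classification with margin $\gamma$, with $\tO(\gamma^{-2/3})$ products; here $\gamma^{-2}$ plays the role of $\kappa$. They accumulate an explicit low-rank model of the matrix. Their earlier exponent $8/9$ corresponds to the exponent $4/9$ of our deterministic variant. In \cite{KOS26b} they also obtain low total work, by multiplying the data matrix with a random sketch once and keeping the result for all later linear systems. Ouyang \cite{Ouyang} proves the rate $O(L/N^3)$ for convex quadratics on the $\ell_1$-ball, where $L$ is the largest eigenvalue of the Hessian. That method accumulates symmetric rank-one updates and assumes exact solutions of its subproblems, and an efficient version is left open. For general functions with Euclidean Lipschitz gradient, the same exponent is obtained by level methods that retain their cuts \cite{MBGM}; see also \cite{Loginov}.

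In these methods the number of stored long vectors grows with the number of products. Our contribution is to remove this storage; Table \ref{tab} summarizes the comparison. To our knowledge, no linear-memory method for \eqref{BPDN} was known to improve on the exponent $1/2$ in this model.

\begin{table}[h]
\centering
\caption{Products and storage, up to logarithmic factors}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Method & Products & Words\\
\hline
Accelerated gradient \cite{Nes05} & $\kappa^{1/2}$ & $m+n$\\
Stored models, for related problems \cite{KOS26a,KOS26b,Ouyang} & $\kappa^{1/3}$ & $(m+n)\kappa^{1/3}$\\
IMLR-CG (deterministic) & $\kappa^{4/9}$ & $m+n$\\
IMLR-S with $r\approx\kappa^{1/3}$ & $\kappa^{1/3}$ & $m+n+\kappa^{2/3}$\\
IMLR-S with $r\approx\min\{\kappa^{1/3},\sqrt{m+n}\}$ & $\kappa^{1/3}+\kappa^{1/2}(m+n)^{-1/4}$ & $m+n$\\
\hline
\end{tabular}
\end{table}

We use several known ideas. The outer iteration is an interior accelerated method \cite{AT} with an implicit step, as in Monteiro--Svaiter and ball-oracle acceleration \cite{MS,Ball}, and its damping is in the spirit of \cite{OptMS}. Sampling a Hessian with nonuniform probabilities is standard \cite{Xu}. Lee and Sidford \cite{LS} reuse a sample over a sequence of linear systems by solving accurately and hiding the remaining error. We hide it by a randomly shifted rounding, as Saks and Zhou do \cite{SZ}.

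The step that makes linear memory possible is a penalty on any weight that reaches a new record. It keeps all Hessians of a run below one matrix of small trace, so that the whole run needs only $\tO(r)$ sampled columns. Doubling thresholds that create negative regret terms occur in online learning \cite{Corral}, and monotone weights have been used for inverse maintenance in \cite{AJK}. The growing set of heavy coordinates in \cite{Ouyang} is a related device.

%%%%%%%
\section{IMLR Algorithm}\label{sec:imlr}
We first write \eqref{BPDN} as a problem with bounds. Let $\sigma_i=1$ if $x_i^0\ge0$ and $\sigma_i=-1$ otherwise, and set
\[
x_i(w)=x^0_i+R\sigma_i(w_i'-w_i''-w_i'''),\qquad 0\le w_i',w_i'''\le1,\qquad 0\le w''_i\le\min\{1,|x^0_i|/R\}.
\]
Then $|x_i(w)|\le|x_i^0|+R(w_i'-w_i''+w_i''')$. The point $x^*$ has a representation for which this is an equality and $w_i'+w_i''+w_i'''=|x_i^*-x_i^0|/R$. Indeed, use $w_i'$ for a move in the direction $\sigma_i$, and for the opposite move exhaust $w_i''$ before using $w_i'''$.

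Delete the variables whose upper bound is zero and collect the others in $w\in\R^\nu$, where $2\le\nu\le3n$. Write $x(w)=x^0+REw$, $B=AE/\alpha$ and $\tilde b=(b-Ax^0)/(\alpha R)$. Let $c$ have entries $\lambda/(\alpha^2R)$ for $w',w'''$ and $-\lambda/(\alpha^2R)$ for $w''$. We arrive at
\begin{equation}\label{box}
\min_{0\le w\le\beta}\ f(w):=\frac12\|Bw-\tilde b\|^2+c^tw .
\end{equation}
On the box we have $F(x(w))\le\alpha^2R^2f(w)+\lambda\|x^0\|_1$, with equality at the representation $u$ of $x^*$. Therefore
\begin{equation}\label{boxassume}
\|B_i\|\le1,\qquad 0<\beta_i\le1,\qquad u\text{ minimizes \eqref{box}},\qquad\|u\|_1\le1 .
\end{equation}
Moreover, $x(w)$ is an $\eps$-solution whenever $w$ is feasible and $f(w)-f(u)\le1/\kappa$. A multiplication by $B$ or $B^t$ costs one product. The analysis uses only \eqref{boxassume}, so it also covers nonnegative and bound-constrained least squares.

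The method has one free parameter, an integer $r\in[1,\kappa]$. The remaining constants are
\begin{equation}\label{consts}
\begin{gathered}
K=3\log(4\nu)+3,\qquad \bar k=\big\lceil51rK+3\sqrt{K\kappa/r}\,\big\rceil,\qquad \bar j=\lceil\log_2(4r\nu)\rceil+1,\\
Q=\bar k\bar j,\qquad \chi=1+r\nu,\qquad \eta=\frac1{30\nu\chi\bar k}.
\end{gathered}
\end{equation}
We will see that $\bar k$ bounds the number of iterations and $Q$ bounds the number of linear systems. We now describe one iteration, and then two ways of solving its linear systems.

\subsection{Computing the Step in IMLR}\label{sec:step}
The state consists of a feasible point $w$, a weight $T>0$, an auxiliary point $z$, and a vector of \emph{caps} $d$. At the start of every iteration
\begin{equation}\label{invariant}
0<z<\beta,\qquad z\le d\le2,\qquad T\ge\nu^{-2}.
\end{equation}
Write $\zeta_i=z_i/\beta_i$, and define
\begin{equation}\label{astep}
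a=\min\{T,\sqrt{rT}\},\qquad \tau_0=\frac a{T+a},\qquad \bar\ell=a\nabla f(w).
\end{equation}
The scaled gradient $\bar\ell$ divides the coordinates into three groups:
\begin{equation}\label{groups}
(h_i,\bar p_i)=
\begin{cases}
(0,\ 0)&\text{if }\bar\ell_i>1/2,\\
(0,\ \beta_i)&\text{if }\bar\ell_i<-1/2,\\
\big(z_i(1-\zeta_i),\ z_i-z_i(1-\zeta_i)\bar\ell_i\big)&\text{otherwise}.
\end{cases}
\end{equation}
Let $v\in\R^m$ be a prediction of the change in the residual $Bw-\tilde b$ during the step. The predicted scaled gradient and the corresponding target point are
\begin{equation}\label{lp}
\ell=\bar\ell+aB^tv,\qquad p=\bar p-a\,h\odot B^tv .
\end{equation}
Although $p$ is affine in $v$, it satisfies the inequality that one needs from an entropic proximal step.

\begin{prop}\label{prop:sector}
If $\|v\|\le1/(2a)$, then $0\le p\le\beta$, and for every $i$ and every $\gamma\in[0,1]$,
\begin{equation}\label{sector}
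\gamma\ell_ip_i+\beta_i\log\big(1-\zeta_i+\zeta_ie^{-\gamma\ell_i}\big)\le0 .
\end{equation}
\end{prop}
\begin{proof}
The left side is convex in $\gamma$ and vanishes at $\gamma=0$, so it suffices to take $\gamma=1$. Note that $|\ell_i-\bar\ell_i|\le a\|v\|\le1/2$.

In the first group, $p_i=0$ and $\ell_i>0$, so the logarithm is negative. In the second group, $p_i=\beta_i$ and $\ell_i<0$, so the logarithm is at most $-\ell_i$.

In the third group, $|\ell_i|\le1$ and $p_i=z_i-h_i\ell_i$. This lies in $[0,\beta_i]$ because $h_i\le\min\{z_i,\beta_i-z_i\}$. Let $X$ be a Bernoulli variable with mean $\zeta_i$. Applying $e^t\le1+t+t^2$, valid for $|t|\le1$, to $t=-\ell_i(X-\zeta_i)$ gives
\[
\beta_i\log\E e^{-\ell_iX}\le\beta_i\big(-\ell_i\zeta_i+\ell_i^2\zeta_i(1-\zeta_i)\big)=-\ell_ip_i .\qedhere
\]
\end{proof}

The next iterate will be $w+\tau(p-w)$ for some $\tau\in(0,\tau_0]$. The prediction is exact when $v=\tau B(p-w)$. By \eqref{lp}, this means that $v$ is the solution $v_\tau$ of
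\begin{equation}\label{system}
M_\tau v_\tau=\tau q,\qquad M_\tau=\I+B\diag(\omega)B^t,\qquad \omega=a\tau h,\qquad q=B(\bar p-w).
\end{equation}
We try $\tau=\tau_0,\tau_0/2,\tau_0/4,\ldots$ in turn. For each value, a linear solver is asked for a vector $v$ with
\begin{equation}\label{acc}
\|v-v_\tau\|\le\eta/a .
\end{equation}
We accept the first trial for which $\|v\|\le1/(2a)$. The iteration is called \emph{full} if $\tau=\tau_0$ is accepted and \emph{damped} otherwise.

Since $a\tau_0\le a^2/T\le r$, $h\le z\le\min\{d,1\}$ and $\|q\|\le\|\bar p-w\|_1\le\nu$, every system satisfies
\begin{equation}\label{sysbounds}
0\le\omega\le rd,\qquad \I\preceq M_\tau\preceq\chi\I,\qquad a\|v_\tau\|\le\frac{\tau}{\tau_0}\,r\nu,\qquad \|v_\tau\|_{M_\tau}\le\frac{\chi^{3/2}}a .
\end{equation}

\begin{clm}\label{clm:search}
If \eqref{acc} holds in each trial, then an iteration has at most $\bar j$ trials. In a damped iteration the accepted vector satisfies $\|v\|\ge1/(5a)$.
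\end{clm}
\begin{proof}
In trial number $\bar j$ we have $a\|v\|\le1/4+\eta\le1/2$ by \eqref{sysbounds}. For the second statement, write $v_\tau=(\tau^{-1}\I+aB\diag(h)B^t)^{-1}q$. Diagonalizing $B\diag(h)B^t$ shows that $\|v_\tau\|\ge\|v_{2\tau}\|/2$. The trial with $2\tau$ was rejected, so $a\|v_{2\tau}\|\ge1/2-\eta$. Hence $a\|v\|\ge1/4-3\eta/2\ge1/5$.
\end{proof}

With the accepted $\tau$ and $v$, and with $\ell$ and $p$ from \eqref{lp}, we set
\begin{equation}\label{update}
w^+=w+\tau(p-w),\qquad T^+=\frac T{1-\tau},\qquad \gamma=\frac{T^+-T}a,\qquad
z_i^+=\frac{z_ie^{-\gamma\ell_i}}{1-\zeta_i+\zeta_ie^{-\gamma\ell_i}} .
\end{equation}
Here $T<T^+\le T+a\le2T$, so $\gamma\in(0,1]$. In a full iteration $T^+=T+a$.

Finally, the updated $z$ is brought back under the caps by the following rule:
\begin{equation}\label{cap}
\text{for each $i$, while $z_i>d_i$, replace $(z_i,d_i)$ by $(z_i/2,\,2d_i)$.}
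\end{equation}
A cap is doubled only when it is below $1$, so \eqref{invariant} is preserved. The caps never decrease. The halving of $z_i$ is what will keep their sum small; we prove in Section \ref{sec:cnvg} that $\|d\|_1\le2K$.

\subsection{IMLR-CG}\label{sec:cg}
The first variant solves \eqref{system} by CG without a preconditioner, starting from zero. It stores a fixed number of vectors and scalars.

\begin{lem}\label{lem:cg}
If $\|d\|_1\le2K$, then CG achieves \eqref{acc} in $O\big((rK)^{1/3}\log(\chi/\eta)\big)$ iterations.
\end{lem}
\begin{proof}
We use the classical argument for outlying eigenvalues \cite{AL}. Put $t=2rK$. By \eqref{sysbounds}, $\tr(M_\tau-\I)\le t$. So at most $t^{1/3}$ eigenvalues $\mu_j$ of $M_\tau$ lie outside $[1,1+t^{2/3}]$. The polynomial $\prod_j(1-x/\mu_j)$ vanishes at these eigenvalues and has modulus at most $1$ on the interval. Multiply it by the Chebyshev residual polynomial of degree $i$ for the interval. By the optimality of CG, after $\lceil t^{1/3}\rceil+i$ iterations
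\[
\|v-v_\tau\|\le\|v-v_\tau\|_{M_\tau}\le2\exp\big(-2i/\sqrt{1+t^{2/3}}\big)\,\|v_\tau\|_{M_\tau}.
\]
The last bound in \eqref{sysbounds} completes the proof.
\end{proof}

\subsection{IMLR-S}\label{sec:sampled}
The second variant preconditions \eqref{system} with a sample of the columns of $B$. Put
\[
\rho=10\log(8mQ/\delta),\qquad \bar J=4\rho rK .
\]

\subsubsection{Finding the Preconditioner in IMLR-S}
Before the first iteration we draw independent uniform numbers $\xi_1,\ldots,\xi_\nu\in[0,1]$. They are never redrawn. The sample that belongs to the caps $d$ is
\begin{equation}\label{sample}
J=\{i:\xi_i\le\pi_i\},\qquad \pi_i=\min\{1,\rho rd_i\}.
\end{equation}
Since the caps never decrease, $J$ can only grow. We store the Gram matrix $(B_i^tB_j)_{i,j\in J}$ but not the columns. When an index $j$ enters $J$, we compute $B^t(Be_j)$ with two products, keep its entries in $J$, and discard the rest.

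For a given system, let $C$ be the matrix with columns $\sqrt{\omega_i/\pi_i}\,B_i$ for $i\in J$. The preconditioner is $\widehat M=\I+CC^t$. Its inverse has the form identity minus low rank:
\begin{equation}\label{woodbury}
\widehat M^{-1}=\I-CS^{-1}C^t,\qquad S=\I+C^tC .
\end{equation}
The small matrix $S$ is formed from the stored Gram matrix. A multiplication by $C$ or $C^t$ is a multiplication by $B$ or $B^t$ combined with a scaling and a restriction to $J$, so it costs one product.

Systems with $S$ are solved approximately by randomized coordinate descent \cite{LL}. One step picks an index $i$ with probability $S_{ii}/\tr S$ and changes the $i$th unknown so that the $i$th equation holds. This costs $O(|J|)$ operations and no products.

\begin{alg}\label{alg:solve}
Solution of \eqref{system} in IMLR-S.
\begin{tabbing}
++\=+++\=+++\=\kill
\>Let $v=0$, $t_1=\big\lceil4\log\big(4mQ\chi^{3/2}/(\eta\delta)\big)\big\rceil$ and $t_2=\lceil2\tr(S)\log(3\chi)\rceil$\\
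\>{\bf repeat} $t_1$ times\\
\>\>Let $g=\tau q-M_\tau v$\\
\>\>Obtain $s$ by $t_2$ coordinate steps on $Ss=C^tg$, starting from zero\\
\>\>Replace $v$ by $v+\frac34(g-Cs)$ \quad (with $Cs=0$ if $J$ is empty)\\
\>Draw a fresh uniform shift $\vartheta\in[0,1)$ and let $\Delta=\eta/(a\sqrt m)$\\
\>Return $\rnd_\vartheta(v)$, the vector with entries $\Delta\lfloor v_j/\Delta+\vartheta\rfloor$
\end{tabbing}
\end{alg}

The last line has a specific purpose. The output of the solver influences the later matrices $M_\tau$, and these must be independent of the sample. After rounding, the output is with high probability equal to $\rnd_\vartheta(v_\tau)$, which does not involve the sample.

\subsubsection{Validity of IMLR-S}
The next two claims concern a single system. The dependence between systems is treated in the proof of Theorem \ref{thm:main}.

\begin{clm}\label{clm:spectral}
Let $d>0$ and $\omega$ be fixed vectors with $0\le\omega\le rd$. With probability at least $1-\delta/(4Q)$ over $\xi$,
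\begin{equation}\label{spectral}
\tfrac12M_\tau\preceq\widehat M\preceq\tfrac32M_\tau .
\end{equation}
\end{clm}
\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. If $Y_i$ are independent symmetric $m\times m$ matrices with $\E Y_i=0$, $\|Y_i\|\le L$ and $\|\sum_i\E Y_i^2\|\le V$, then
\[
\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge t\Big\}\le2m\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big).
\]
Let $P_i=\omega_iM_\tau^{-1/2}B_iB_i^tM_\tau^{-1/2}$, so that $\|P_i\|\le\omega_i$ and $\sum_iP_i\preceq\I$. Take $Y_i=(\mathbf 1_{\{i\in J\}}/\pi_i-1)P_i$. Then $\sum_iY_i=M_\tau^{-1/2}\widehat MM_\tau^{-1/2}-\I$.

If $\pi_i=1$, then $Y_i=0$. Otherwise $\omega_i/\pi_i\le1/\rho$, which gives $\|Y_i\|\le1/\rho$ and $\E Y_i^2\preceq P_i^2/\pi_i\preceq P_i/\rho$. With $L=V=1/\rho$ and $t=1/2$, the failure probability is at most $2me^{-3\rho/28}\le2me^{-\rho/10}=\delta/(4Q)$.
\end{proof}

\begin{clm}\label{clm:round}
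Fix a system and a sample for which \eqref{spectral} holds. Then Algorithm \ref{alg:solve} returns $\rnd_\vartheta(v_\tau)$ with probability at least $1-\delta/(4Q)$.
\end{clm}
\begin{proof}
Write $M=M_\tau$ and consider one pass of the loop. Let $e=v-v_\tau$, so that $g=-Me$, and let $s^*=S^{-1}C^tg$.

A step on coordinate $i$ reduces $\|s-s^*\|_S^2$ by $(S(s-s^*))_i^2/S_{ii}$. The expected reduction is $\|S(s-s^*)\|^2/\tr S$, which is at least $\|s-s^*\|_S^2/\tr S$ because $S\succeq\I$. After $t_2$ steps, therefore, $\E\|s-s^*\|_S\le\|s^*\|_S/(3\chi)$. Also
\[
\|s^*\|_S^2=g^tCS^{-1}C^tg\le\|g\|^2\le\chi\|e\|_M^2,\qquad \|C(s-s^*)\|_M\le\sqrt\chi\,\|s-s^*\|_S .
\]
Thus $\E\|C(s-s^*)\|_M\le\|e\|_M/3$. By \eqref{woodbury}, the new error is
\[
e^+=\big(\I-\tfrac34\widehat M^{-1}M\big)e-\tfrac34C(s-s^*).
\]
The matrix $\widehat M^{-1}M$ is self-adjoint in the $M$-inner product, and its eigenvalues lie in $[2/3,2]$. Hence $\E\|e^+\|_M\le(\frac12+\frac14)\|e\|_M$. By \eqref{sysbounds}, at the end of the loop
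\[
\E\|v-v_\tau\|\le(3/4)^{t_1}\frac{\chi^{3/2}}a\le\frac{\eta\delta}{4mQa}.
\]
Given $v$, the $j$th entries of $\rnd_\vartheta(v)$ and $\rnd_\vartheta(v_\tau)$ differ with probability at most $|(v-v_\tau)_j|/\Delta$. So the two vectors differ with probability at most $\E\|v-v_\tau\|_1/\Delta\le(ma/\eta)\,\E\|v-v_\tau\|\le\delta/(4Q)$.
\end{proof}

Both variants share the following outer iteration.

\begin{alg}\label{alg:imlr}
IMLR.
\begin{tabbing}
++\=+++\=+++\=+++\=\kill
\>Let $w$ minimize $\langle\nabla f(0),w\rangle$ over $0\le w\le\beta$\\
\>Let $T=\nu^{-2}$, $z=\beta/(2\nu)$, and $d_i=1/(2\nu)$ for all $i$\\
\>{\bf while} $T<K\kappa$\\
\>\>Compute $a,\tau_0,\bar\ell,h,\bar p$ by \eqref{astep} and \eqref{groups}\\
\>\>In IMLR-S, update $J$ by \eqref{sample} and extend the Gram matrix\\
\>\>{\bf for} $\tau=\tau_0,\tau_0/2,\ldots$ {\bf until} $\|v\|\le1/(2a)$\\
\>\>\>Compute an approximate solution $v$ of \eqref{system}:\\
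\>\>\>\>by CG, as in Lemma \ref{lem:cg}, for IMLR-CG\\
\>\>\>\>by Algorithm \ref{alg:solve} for IMLR-S\\
\>\>Update $w,T,z$ by \eqref{lp} and \eqref{update}, and then apply \eqref{cap}\\
\>Return $x(w)$
\end{tabbing}
\end{alg}

So that its cost is bounded on every run, IMLR-S stops and returns the current point if $\|d\|_1>2K$, if $|J|>\bar J$, or if more than $Q$ systems are requested.

%%%%%%%
\section{Convergence of IMLR}\label{sec:cnvg}
One potential controls the error, the number of damped iterations, and the sum of the caps. Define
\begin{align*}
\Phi(z)&=\sum_i\Big[-u_i\log\frac{z_i}{\beta_i}-(\beta_i-u_i)\log\Big(1-\frac{z_i}{\beta_i}\Big)\Big],\\
\Psi&=T\big(f(w)-f(u)\big)+\Phi(z)+\sum_i\Big[\frac{d_i}2+2u_i\log\frac2{d_i}\Big].
\end{align*}
The iterates are feasible by Property \ref{prop:sector}, and $d\le2$. Hence every term is nonnegative, and
\begin{equation}\label{psilower}
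\Psi\ge T\big(f(w)-f(u)\big)+\tfrac12\|d\|_1 .
\end{equation}

\begin{lem}\label{lem:step}
If the accepted vector $v$ satisfies \eqref{acc}, then the update \eqref{update} gives
\[
\Psi^+\le\Psi-\frac T2\|v\|^2+\frac1{\bar k}.
\]
\end{lem}
\begin{proof}
Let $y=Bw-\tilde b+v$ be the predicted residual, and define
\[
\mathcal L(\hat w)=f(\hat w)-\tfrac12\|B\hat w-\tilde b-y\|^2 .
\]
This is an affine minorant of $f$ with gradient $B^ty+c=\ell/a$. We have $\mathcal L(w)=f(w)-\frac12\|v\|^2$ and $\mathcal L(w^+)=f(w^+)-\frac12\|e\|^2$, where
\[
e=\tau B(p-w)-v=\tau q-M_\tau v=M_\tau(v_\tau-v).
\]
Since $T^+w^+=Tw+\gamma ap$ and $T^+=T+\gamma a$,
\[
T^+\mathcal L(w^+)=T\mathcal L(w)+\gamma a\mathcal L(u)+\gamma\langle\ell,p-u\rangle .
\]
Using $\mathcal L(u)\le f(u)$, we obtain
\begin{equation}\label{primal}
T^+\big(f(w^+)-f(u)\big)\le T\big(f(w)-f(u)\big)-\frac T2\|v\|^2+\frac{T^+}2\|e\|^2+\gamma\langle\ell,p-u\rangle .
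\end{equation}

Next put $Z_i=1-\zeta_i+\zeta_ie^{-\gamma\ell_i}$. Then $\zeta_i^+=\zeta_ie^{-\gamma\ell_i}/Z_i$ and $1-\zeta_i^+=(1-\zeta_i)/Z_i$. By Property \ref{prop:sector},
\begin{equation}\label{mirror}
\Phi(z^+)-\Phi(z)=\sum_i\big(\gamma\ell_iu_i+\beta_i\log Z_i\big)\le\gamma\langle\ell,u-p\rangle .
\end{equation}

Finally, $T^+\le2T$, $\|e\|\le\chi\eta/a$, and $T/a^2=\max\{1/T,1/r\}\le\nu^2$. Therefore $\frac12T^+\|e\|^2\le(\nu\chi\eta)^2\le1/\bar k$. Adding \eqref{primal} and \eqref{mirror} proves the lemma.
\end{proof}

\begin{lem}\label{lem:cap}
The rule \eqref{cap} does not increase $\Psi$.
\end{lem}
\begin{proof}
Consider one replacement of $(z_i,d_i)$ by $(z_i/2,2d_i)$, where $d_i<z_i<\beta_i$. From $\log t\ge1-1/t$ we get
\[
\log\frac{\beta_i-z_i/2}{\beta_i-z_i}\ge\frac{z_i/2}{\beta_i-z_i/2}\ge\frac{z_i}{2\beta_i}.
\]
So the change in $\Phi$ is at most
\[
u_i\log2-(\beta_i-u_i)\frac{z_i}{2\beta_i}\le u_i\Big(\log2+\frac12\Big)-\frac{z_i}2\le2u_i\log2-\frac{d_i}2 .
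\]
The last sum in $\Psi$ changes by exactly $d_i/2-2u_i\log2$.
\end{proof}

\begin{thm}\label{thm:outer}
Run Algorithm \ref{alg:imlr} with any linear solver. As long as all trials have satisfied \eqref{acc}, we have $\|d\|_1\le2K$. If all trials satisfy \eqref{acc}, then the algorithm stops after fewer than $\bar k$ iterations and at most $Q$ systems, and it returns an $\eps$-solution.
\end{thm}
\begin{proof}
We first bound the initial potential. The initial $w$ satisfies
\[
f(w)-f(u)=\langle\nabla f(0),w-u\rangle+\tfrac12\|Bw\|^2-\tfrac12\|Bu\|^2\le\nu^2/2,
\]
so the first term of $\Psi$ is at most $1/2$. Since $-\log(1-\frac1{2\nu})\le1/\nu$, the second term is at most $\log(2\nu)+1$. The third is at most $1/4+2\log(4\nu)$. Thus $\Psi\le K-1$ initially.

By Claim \ref{clm:search}, a damped iteration has $\frac T2\|v\|^2\ge T/(50a^2)\ge1/(50r)$. Suppose $k\le\bar k$ iterations have been completed and $k_d$ of them were damped. Lemmas \ref{lem:step} and \ref{lem:cap} give
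\begin{equation}\label{budget}
\Psi+\frac{k_d}{50r}\le K-1+\frac k{\bar k}\le K .
\end{equation}
By \eqref{psilower}, $\|d\|_1\le2K$ and $k_d\le50rK$.

We now count the full iterations. One that starts with $T<r$ doubles $T$, so there are at most $\log_2(r\nu^2)+1$ of these. One that starts with $T\ge r$ has $a=\sqrt{rT}\le T$, and
\[
\sqrt{T^+}-\sqrt T=\frac a{\sqrt{T+a}+\sqrt T}\ge\frac{\sqrt r}3 .
\]
Every iteration starts with $T<K\kappa$, so there are at most $3\sqrt{K\kappa/r}+1$ of these. Since $\log_2r\le r-1$ and $2\log_2\nu+2<K$, we have $\log_2(r\nu^2)+2<rK$. Altogether,
\[
k<51rK+3\sqrt{K\kappa/r}\le\bar k .
\]
So iteration number $\bar k$ is never completed. By Claim \ref{clm:search}, every iteration that starts is completed within $\bar j$ trials. The algorithm therefore stops after fewer than $\bar k$ iterations, with $T\ge K\kappa$. Then \eqref{psilower} and \eqref{budget} give $f(w)-f(u)\le K/T\le1/\kappa$.
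\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Under the assumptions of Section \ref{sec:notation}, let $r\in[1,\kappa]$ be an integer, and put
\[
N_r=\Lambda^3\big(r+\sqrt{\kappa/r}\big).
\]
\begin{enumerate}
\item IMLR-S returns an $\eps$-solution of \eqref{BPDN} with probability at least $1-\delta$. It uses $O(N_r)$ products, $O\big(N_r(m+n+r^2\Lambda^5)\big)$ other operations, and $O(m+n+r^2\Lambda^4)$ words.
\item IMLR-CG always returns an $\eps$-solution. It uses $O(\Lambda r^{1/3}N_r)$ products, $O\big(\Lambda r^{1/3}N_r(m+n)\big)$ other operations, and $O(m+n)$ words.
\end{enumerate}
\end{thm}
\begin{proof}
The quantities $K$, $\bar j$, $\rho$, $t_1$ and $\log(\chi/\eta)$ are all $O(\Lambda)$. Hence $Q=O(N_r/\Lambda)$ and $\bar J=O(r\Lambda^2)$. Apart from the linear solver, the Gram matrix and the replacements in \eqref{cap}, an iteration takes $O(1)$ products and $O(m+n)$ operations. Each cap is doubled at most $\log_2(4\nu)$ times in a run, so the replacements take $O(n\Lambda)$ operations in total.

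For the second part, argue by induction over the iterations. Theorem \ref{thm:outer} gives $\|d\|_1\le2K$ at the start of an iteration, and Lemma \ref{lem:cg} then gives \eqref{acc} in each of its trials. Thus the output is an $\eps$-solution. There are at most $Q$ systems, and each takes $O(r^{1/3}\Lambda^{4/3})$ CG iterations.

For the first part, we begin with the cost. The Gram matrix takes at most $2\bar J$ products over the whole run and occupies $O(\bar J^2)$ words. The rest of the storage is a fixed number of vectors of length at most $\max\{m,\nu\}$. There are at most $Qt_1=O(N_r)$ passes through the loop of Algorithm \ref{alg:solve}. Each takes $O(1)$ products and $O(m+n+t_2|J|)$ operations. We have $\omega_i/\pi_i\le1$ when $\pi_i<1$, and $\sum_i\omega_i\le2rK$. Therefore $\tr S\le2|J|+2rK\le3\bar J$, and $t_2|J|=O(r^2\Lambda^5)$. This also covers the cost of forming $S$.

It remains to bound the failure probability. Let $\vartheta_1,\vartheta_2,\ldots$ be the shifts used for the successive systems. Define the \emph{ideal run} as the run of Algorithm \ref{alg:imlr} in which system number $j$ is answered by $\rnd_{\vartheta_j}(v_\tau)$. These answers satisfy \eqref{acc}, because $\Delta\sqrt m=\eta/a$. So Theorem \ref{thm:outer} applies to the ideal run for every choice of the shifts. Moreover, the ideal run is a function of the shifts alone, and hence it is independent of $\xi$. Consider the following three events.
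\begin{enumerate}
\item[(a)] Inequality \eqref{spectral} fails for some system of the ideal run. Condition on the shifts and apply Claim \ref{clm:spectral} to each of the at most $Q$ systems. This event has probability at most $\delta/4$.

\item[(b)] The sample \eqref{sample} of the final caps of the ideal run has more than $\bar J$ elements. Given the shifts, its size is a sum of independent Bernoulli variables with mean at most $\rho r\|d\|_1\le\bar J/2$. By the Chernoff bound, this event has probability at most $e^{-\bar J/6}\le\delta/4$. Note that this sample contains the samples of all earlier caps.

\item[(c)] For some $j\le Q$, the actual run agrees with the ideal run before system $j$, inequality \eqref{spectral} holds for this system, and Algorithm \ref{alg:solve} returns something other than the ideal answer. The first two conditions are determined by the random choices made before system $j$. The coordinate steps and the shift for this system are independent of those choices. By Claim \ref{clm:round}, each $j$ contributes at most $\delta/(4Q)$, so this event has probability at most $\delta/4$.
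\end{enumerate}
Suppose none of the three events occurs. By induction on $j$, the actual run coincides with the ideal run and is not stopped early. Its output is then an $\eps$-solution.
\end{proof}

\begin{cor}\label{cor:optimal}
Let $r=\lfloor\kappa^{1/3}\rfloor$. Then IMLR-S uses $\tO(\kappa^{1/3})$ products and $O(m+n)+\tO(\kappa^{2/3})$ words. IMLR-CG uses $\tO(\kappa^{4/9})$ products and $O(m+n)$ words.
\end{cor}
\begin{proof}
In Theorem \ref{thm:main} we have $N_r=O(\Lambda^3\kappa^{1/3})$.
\end{proof}

\begin{cor}\label{cor:linear}
For all $m$ and $n$, an $\eps$-solution can be found with probability at least $1-\delta$ using $O(m+n)$ words, at most $N$ products, and $O(N(m+n))$ other operations, where
\[
N=\tO\Big(\kappa^{1/3}+\frac{\kappa^{1/2}}{(m+n)^{1/4}}\Big).
\]
\end{cor}
\begin{proof}
If $m+n\ge\Lambda^5$, use IMLR-S with $r=\big\lfloor\min\{\kappa^{1/3},\sqrt{(m+n)/\Lambda^5}\}\big\rfloor$. Otherwise use IMLR-CG with $r=1$. It makes $\tO(\kappa^{1/2})$ products, which is within the bound because $(m+n)^{1/4}\le\Lambda^{5/4}$.
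\end{proof}

Solving this bound for $\eps$ gives the rate stated in the abstract. If $\alpha$ bounds the spectral norm, which is the smoothness assumption of \cite{Ouyang}, then randomization is not needed to reach $\tO(\kappa^{1/3})$ products.

\begin{cor}\label{cor:spectral}
If $\|A\|\le\alpha$, then an $\eps$-solution can be found deterministically with $O(N_r)$ products, $O\big(N_r(m+n+r^3\Lambda^2)\big)$ other operations, and $O(m+n+r^2\Lambda^2)$ words.
\end{cor}
\begin{proof}
Take $J=\{i:rd_i\ge1\}$. This set only grows, and $|J|\le2rK$ as long as $\|d\|_1\le2K$. Let $C$ have the columns $\sqrt{\omega_i}B_i$ for $i\in J$. Outside $J$ we have $\omega_i<1$. Also $EE^t\preceq3\I$, so $BB^t\preceq3\I$. Hence
\[
\widehat M\preceq M_\tau\preceq\widehat M+3\I\preceq4\widehat M .
\]
Apply \eqref{woodbury} exactly, using one Cholesky factorization of $S$ per system at a cost of $O(r^3\Lambda^3)$. Preconditioned CG then achieves \eqref{acc} in $O(\Lambda)$ iterations. Theorem \ref{thm:outer} applies by induction, as for IMLR-CG.
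\end{proof}

%%%%%%%
\section{RIMLR -- Restarted Variant of IMLR}\label{sec:restart}
The additional storage in Corollary \ref{cor:optimal} grows as $\eps$ decreases. Under a growth condition, the usual restarting argument reduces this dependence to logarithmic factors and gives linear convergence.

Suppose we know numbers $\eps_0\ge F(x^0)-F^*$ and $\mu\in(0,\alpha^2]$ such that
\begin{equation}\label{growth}
F(x)-F^*\ge\frac\mu2\min_{x^*\in\arg\min F}\|x-x^*\|_1^2\qquad\text{whenever }F(x)\le F^*+\eps_0 .
\end{equation}
Let $\eps<\eps_0$ and $P=\lceil\log_2(\eps_0/\eps)\rceil$. RIMLR runs $P$ stages. Stage $j=0,1,\ldots,P-1$ calls IMLR-S from the output of the previous stage, with radius $\sqrt{2^{1-j}\eps_0/\mu}$, accuracy $2^{-j-1}\eps_0$, failure probability $\delta/P$, and $r=\lfloor(4\alpha^2/\mu)^{1/3}\rfloor$.

\begin{cor}\label{cor:restart}
Under \eqref{growth}, RIMLR returns an $\eps$-solution with probability at least $1-\delta$. It uses $\tO\big((\alpha^2/\mu)^{1/3}P\big)$ products and $O(m+n)+\tO\big((\alpha^2/\mu)^{2/3}\big)$ words. Here $\tO$ hides powers of $\log\big(32mn\alpha^2P/(\mu\delta)\big)$.
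\end{cor}
\begin{proof}
If the earlier stages succeed, then stage $j$ starts with error at most $2^{-j}\eps_0$. Its radius is then valid by \eqref{growth}. Every stage has $\kappa=4\alpha^2/\mu$. The result follows from Corollary \ref{cor:optimal} and a union bound.
\end{proof}

%%%%%%%
\section{Lower Bound}\label{sec:lower}
For completeness, we show that neither more memory nor randomization can improve the exponent $1/3$. The proof adapts the argument of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} to products with both $A$ and $A^t$.

Let $G$ be a $D\times D$ matrix with independent standard normal entries, and let $\sigma$ be its smallest singular value. Edelman \cite{Edelman} proved that for every $t>0$,
\begin{equation}\label{edelman}
\lim_{D\to\infty}\Pr\{\sigma\sqrt D\le t\}=1-e^{-t-t^2/2}.
\end{equation}
This limit is less than $t$. Also, $1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the other rows, which is the absolute value of a standard normal variable. Hence
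\begin{equation}\label{tail}
\Pr\{\|G^{-1}e_1\|>t\}\le0.8/t .
\end{equation}

\begin{lem}\label{lem:gauss}
Let $D$ be even and sufficiently large. If a randomized algorithm makes at most $D/2$ products with $G$ or $G^t$ and outputs $\hat x$, then
\[
\Pr\Big\{\|G\hat x-e_1\|>\frac1{20\sqrt D}\Big\}\ge\frac1{550}.
\]
\end{lem}
\begin{proof}
Let $V$ be the span of the vectors multiplied by $G$. Choose a subspace $U$ of dimension $D/2$, determined by the run, that contains $GV$ and all vectors multiplied by $G^t$. After the run, reveal $G^t$ on all of $U$. Each query reveals the orthogonal projection of $G$ onto a space of matrices determined by the past. So, conditionally on everything revealed and on the random choices of the algorithm, the block of $G$ from $V^\perp$ to $U^\perp$ is still standard Gaussian.

Almost surely $G$ is invertible. Then $X=(G^tU)^\perp$ is a known subspace of dimension $D/2$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. For $x\in X$ we have $Gx\in U^\perp$. Since $GV\subseteq U$, the vector $Gx$ equals the projection of $G\Pi x$ onto $U^\perp$. In particular, $\Pi$ is injective on $X$.

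The block of $G$ from $\Pi X$ to $U^\perp$ is thus a square standard Gaussian matrix of order $D/2$, independent of $\hat x$. Let $\tilde\sigma$ be its smallest singular value. Because $\|\Pi x\|\le\|x\|$, we have $\sigma\le\tilde\sigma$.

Let $\mathcal S$ be the event $\|G\hat x-e_1\|\le1/(20\sqrt D)$, and suppose that $\Pr(\mathcal S^c)<1/550$. On $\mathcal S$ we have $\|\hat x\|\le\|G^{-1}e_1\|+1/(20\sigma\sqrt D)$. By \eqref{edelman} and \eqref{tail}, for large $D$,
\[
\Pr\{\|\hat x\|\le11\}\ge1-0.08-0.05-0.02=0.85 .
\]
Put $\theta=1/220$ and $\mathcal E=\{\|\hat x\|\le11,\ \tilde\sigma\sqrt D\le\theta\}$. By \eqref{edelman} in order $D/2$ with $t=\theta/\sqrt2$, we have $\Pr\{\tilde\sigma\sqrt D\le\theta\}\ge0.6\theta$ for large $D$. Independence gives $\Pr(\mathcal E)\ge0.51\theta$.

Let $y$ be a unit left singular vector of $G$ for $\sigma$. On $\mathcal E\cap\mathcal S$ we have $\sigma\sqrt D\le\theta$ and
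\[
\sqrt D\,|y_1|\le\sqrt D\big(\sigma\|\hat x\|+\|G\hat x-e_1\|\big)\le11\theta+\frac1{20}=\frac1{10}.
\]
Up to sign, $y$ is uniform on the sphere and independent of $\sigma$. So $\sqrt D|y_1|$ converges in law to the absolute value of a standard normal variable, and $\Pr(\mathcal E\cap\mathcal S)\le0.1\theta$ for large $D$. It follows that $\Pr(\mathcal S^c)\ge0.41\theta>1/550$, a contradiction.
\end{proof}

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa=\alpha^2R^2/\eps\ge\kappa_0$ and $m,n\ge\kappa^{1/3}$. Suppose a randomized algorithm makes at most $N$ products. Suppose it returns an $\eps$-solution with probability at least $1/2$ on every $m\times n$ instance of \eqref{BPDN} that has $\lambda>0$, $\|A\|\le\alpha$, and a minimizer of $\ell_1$-norm at most $R$. Then $N\ge c_0\kappa^{1/3}$.
\end{thm}
\begin{proof}
Let $D$ be the largest even integer with $5.76\cdot10^{10}D^3\le\kappa$. By rescaling we may assume that $\alpha=3\sqrt D$ and $R=2000\sqrt D$, and then $\eps\le1/(1600D)$. Take $A=G$ and $b=e_1$, padded with zeros to the required size, and let $\lambda=\eps/R$.

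By \eqref{tail} and the standard bound on $\|G\|$, we have $\|G\|\le\alpha$ and $\|G^{-1}e_1\|_1\le R$ except with probability $0.0004+o(1)$. When both hold, $F^*\le\lambda R=\eps$, so every minimizer has $\ell_1$-norm at most $R$. An $\eps$-solution $\hat x$ then satisfies
\[
\|A\hat x-b\|^2\le4\eps\le\frac1{400D}.
\]
Run the algorithm $11$ times independently and keep the output with the smallest residual. This takes $11(N+1)$ products. The residual exceeds $1/(20\sqrt D)$ with probability at most $0.0004+2^{-11}+o(1)<1/550$. Lemma \ref{lem:gauss} gives $11(N+1)>D/2$.
\end{proof}

The condition $\|A\|\le\alpha$ implies the bound on the column norms. So the count $\tO(\kappa^{1/3})$ is optimal up to logarithmic factors under either assumption on $A$.

%%%%%%%
\section{Conclusion}\label{sec:conclusion}
We have shown that, when distance is measured in the $\ell_1$-norm, the accelerated rate for the $\ell_1$-regularized least square problem can be improved by a polynomial factor with linear memory and linear work per product. In the large-scale regime $m+n\ge\kappa^{2/3}$, the resulting number of products is optimal up to logarithms. The method reduces the problem to linear systems whose weights stay below a nondecreasing vector of small sum. One sample of columns then preconditions all of these systems, and only its Gram matrix is stored.

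Three questions remain. First, for $m+n<\kappa^{2/3}$ we do not know whether the second term of \eqref{headline} is necessary for linear-memory methods; Theorem \ref{thm:lower} says nothing about memory. Second, we do not know whether a deterministic linear-memory method can improve on $\kappa^{4/9}$ when only the column norms are bounded. Third, our results assume exact arithmetic, we have not optimized the constants or the logarithmic factors, and we report no experiments. Lemma \ref{lem:cg} relies on a property of CG that rounding errors are known to weaken. IMLR-S does not use that property, and its behaviour in floating point arithmetic is a natural subject for further study.

\end{document}
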